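# AN OUTPUT-SENSITIVE ALGORITHM FOR STATE-CONSTRAINED SEPARATED CONTINUOUS LINEAR PROGRAMS WITH PIECEWISE POLYNOMIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Bertsimas proved that state-constrained separated continuous linear programs with piecewise linear data can be solved in finitely many iterations. We give an algorithm for rational piecewise polynomial data of any degree $D$ and bound its running time. Assume that one starting linear program is feasible and that there is no duality gap among solutions of bounded variation with norm at most a given $R$. The algorithm then returns exactly feasible primal and dual solutions with gap at most $\varepsilon$. Its running time is polynomial in the input length, $\log R$, $\log(1/\varepsilon)$, and the least number of pieces in any such pair of degree at most $D$ and norm at most $R$. The dimension and the degree are part of the input, and no nondegeneracy or Slater condition is needed. Without the starting assumption, a similar bound holds for approximately feasible solutions. For piecewise linear data, the method gives an exact optimal pair whenever the primal optimum is attained.

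**Key words.** continuous linear programming, state constraints, adaptive discretization, Bernstein polynomials, computational complexity

**AMS subject classifications.** 49M25, 90C05, 90C34, 90C60

## 1. Introduction

Extending the separated continuous linear programs (SCLP) of Anderson [2], Luo and Bertsimas [9] studied the problem

$$
\begin{aligned}
(SCSCLP)\quad \text{minimize}\quad &\int_0^T \big(c(t)'u(t)+g(t)'y(t)\big)\,dt\\
\text{s.t.}\quad &\int_0^t Gu(s)\,ds+Ey(t)=a(t),\\
&Hu(t)\le b(t),\quad Fy(t)\le h(t),\quad u(t)\ge0,\qquad t\in[0,T].
\end{aligned}
$$

They take $a,c,h$ piecewise linear, with $a,h$ continuous, and $b,g$ piecewise constant. Their main theorem [9, Theorem 5] says that a successive quadratic programming algorithm terminates finitely if the optimal value is finite. The proof counts components of the KKT sets of nonconvex quadratic programs. It does not relate the work to the size of the solution, and it depends on the linearity of the data. The authors also report running times that grow almost exponentially with the accuracy requirement.

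**Related literature.** Pullan developed the structure and duality theory of SCLP, including piecewise polynomial and analytic data [11, 12]. He also gave convergent discretization algorithms [10, 13] and an algorithm for more general costs [14].

For linear data, Weiss [19] and Shindin and Weiss [18] constructed finite simplex-type algorithms, whose worst case is exponential. Both [18] and [16] list nonlinear data as a direction for further work. For network problems with holding costs, Fleischer and Sethuraman [7] obtain cost $(1+\varepsilon)\mathrm{OPT}+\delta$ in time polynomial in the input length, $1/\varepsilon$, and $\log(1/\delta)$.

The closest work for polynomial data is that of Bampou and Kuhn [4]. They restrict the primal and the dual to piecewise polynomials and prove convergence under Slater-type conditions, also for nonseparated problems. Ahmadi and El Khadir [1] treat the semidefinite case.

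**Objective and contributions.** We consider rational piecewise polynomial data of degree $D$. Fix a bound $R$ on the cumulative control, the state, and the dual variables. Let $N(\varepsilon)$ be the least number of pieces of a feasible primal–dual pair that has degree at most $D$, respects this bound, and has gap at most $\varepsilon$.

We assume that a starting linear program is feasible and that a gap of $\varepsilon/100$ is achievable within the bound. Theorem 1 then computes a pair with gap at most $\varepsilon$ in time polynomial in

$$\text{the input length},\qquad \log R,\qquad \log(1/\varepsilon),\qquad N(\varepsilon).$$

Finding such a pair is thus at most polynomially harder, in these parameters, than listing the pieces of the shortest one. If the class contains a pair with zero gap, then $N(\varepsilon)$ stays bounded, and the time is polynomial in the number of correct digits. We know of no earlier published bound of this kind.

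The algorithm is told neither $N(\varepsilon)$ nor the location of any breakpoint. Each iteration solves one linear program and reduces a bound on the gap by the factor $3/5$. The main point is that the number of intervals subdivided in an iteration is bounded independently of the size of the current partition.

Several ingredients come from earlier work.

- Alternating between adding and removing intervals follows [9].
- Geometric grids were used for SCLP in [7], and piecewise polynomial primal and dual restrictions in [4].
- Our interpolation operator is a variant of the classical positive operators of Kantorovich and Schoenberg (see [6]).
- The scaled variables in our subproblem are those of disjunctive programming [3].
- Comparing an adaptive partition with the best one is standard for finite elements [5].

The results are theoretical, and we have not implemented the algorithm.

**Structure of the paper.** Section 2 states the assumptions and a duality identity. Section 3 constructs the interpolation operator, which sections 4 and 5 use to discard intervals and to reduce the gap. Section 6 presents the algorithm, and section 7 proves the main theorem. Section 8 treats problems without a starting solution and exact termination for linear data.

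## 2. Definitions and notation

A *partition* $P$ is a sequence $0=t_0<\dots<t_p=T$. Its *cells* are the intervals $[t_{i-1},t_i]$, and $|P|=p$.

**ASSUMPTION 1.** *The matrices are rational. There are a rational partition $P^0$ and an integer $D\ge1$ such that, on each cell of $P^0$, the functions $a,c,h$ are rational polynomials of degree at most $D$ and $b,g$ are rational polynomials of degree at most $D-1$. The functions $a,h$ are continuous.*

The case $D=1$ gives the rational data of the form considered in [9]. Let $L$ be the input length, with all coefficients up to degree $D$ written out. All partitions below refine $P^0$, and all data are taken right-continuous. Stieltjes integrals are over $(0,T]$ unless stated otherwise.

The dual problem of [9] is

$$
\begin{aligned}
(SCSCLP^*)\quad \text{maximize}\quad &-\int a'\,d\pi-\int b'\eta\,dt-\int h'\,d\xi\\
\text{s.t.}\quad &c-G'\pi+H'\eta\ge0,\quad \eta\ge0,\quad E'\pi+F'\xi=\int_t^Tg\qquad\text{on }[0,T),\\
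&\xi\text{ nondecreasing on }[0,T],\quad \pi(T)=0,\quad \xi(T)=0.
\end{aligned}
$$

We treat the two problems together. A *trajectory* is a right-continuous function $Z=(U,y,\pi,\eta,\xi)$ of bounded variation on $[0,T)$. At $T$ we set $\pi=0$ and $\xi=0$, and define $U,y$ by left limits. The trajectory is *admissible* if $U$ is Lipschitz, $U(0)=0$, and

$$GU+Ey=a,\qquad E'\pi+F'\xi=\int_t^Tg. \tag{1}$$

Its control is $u=\dot U$. Let $V(Z)$ and $V^*(Z)$ be its primal and dual objective values. Its *gap* is $\Gamma(Z)=V(Z)-V^*(Z)$.

Fix an integer $R\ge1$. The *slack* of $Z$ is the pair $s_Z=(\phi_Z,\Psi_Z)$, where

$$
\begin{aligned}
\phi_Z&=\big(c-G'\pi+H'\eta,\ \ \eta,\ \ h-Fy,\ \ R\mathbf 1-Z,\ \ R\mathbf 1+Z\big),\\
\Psi_Z&=\Big(U,\ \ \int_0^tb-HU,\ \ \xi,\ \ 0,\ \ 0\Big),
\end{aligned}
$$

and $\phi_Z(T)=\phi_Z(T-)$. Corresponding blocks have equal dimensions, and $n$ denotes the total dimension of either vector.

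An admissible $Z$ is *feasible* if $\phi_Z\ge0$ and $\Psi_Z$ is nondecreasing on $[0,T]$. This means that $Z$ is primal and dual feasible and $\|Z\|_\infty\le R$. No bound is imposed on $u$.

We abbreviate (1) and the definition of the slack as

$$A_0Z=f_0,\qquad s_Z=f+AZ. \tag{2}$$

The matrices $A_0,A$ are constant, and $f_0,f$ are polynomials of degree at most $D$ on each cell of $P^0$.

Let $B\ge1$ be an integer that bounds $|\phi_{Z,j}(t)|$ and $|\Psi_{Z,j}(t)-\Psi_{Z,j}(v)|$ whenever the values of $Z$ involved have norm at most $R$. We can compute such a $B$ with $\log B\le\log R+\operatorname{poly}(L)$. For a rational accuracy $\varepsilon\in(0,1]$, put

$$\ell=\log_2(nDB/\varepsilon).$$

The next identity is the weak duality computation of [9, Proposition 1] in symmetric form.

**PROPOSITION 1.** *For admissible $Z$ and $Y$,*

$$\int\phi_Z'\,d\Psi_Y+\int\phi_Y'\,d\Psi_Z=\Gamma(Z)+\Gamma(Y).$$

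*In particular, $\Gamma(Z)=\int\phi_Z'\,d\Psi_Z$, and $0\le\Gamma(Z)\le nB^2$ if $Z$ is feasible.*

*Proof.* Take $(U,y)$ from $Z$ and $(\pi,\eta,\xi)$ from $Y$. By (1),

$$\int g'y\,dt=-\int(a-GU)'\,d\pi-\int(Fy)'\,d\xi.$$

Integration by parts gives $\int(GU)'d\pi=-\int\pi'Gu\,dt$. Hence

$$V(Z)-V^*(Y)=\int(c-G'\pi+H'\eta)'u\,dt+\int\eta'(b-Hu)\,dt+\int(h-Fy)'\,d\xi. \tag{3}$$

Add to (3) the same identity with $Z$ and $Y$ exchanged. □

Let $I=[\alpha,\beta]$, and let $s=(\phi,\Psi)$ and $\tilde s=(\tilde\phi,\tilde\Psi)$ be pairs of right-continuous functions of bounded variation. Define

$$\langle s,\tilde s\rangle_I=\int_{(\alpha,\beta)}\phi'\,d\tilde\Psi+\int_{(\alpha,\beta)}\tilde\phi'\,d\Psi,\qquad \mu_I(s)=\mathbf 1'\big(\Psi(\beta-)-\Psi(\alpha)\big).$$

We write $s\succeq0$ on $I$ if $\phi\ge0$ and $\Psi$ is nondecreasing on $(\alpha,\beta)$.

**COROLLARY 1.** *Let the sums below run over the cells of a partition $P$.*

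(a) *If $Z,Y$ are feasible, then $\sum_I\langle s_Z,s_Y\rangle_I\le\Gamma(Z)+\Gamma(Y)$ and $\sum_I\mu_I(s_Z)\le nB$. All terms are nonnegative.*

(b) *If $S,Z,Y$ are admissible and $S,Z$ have the same one-sided limits at the points of $P$, then*

$$\Gamma(S)-\Gamma(Z)=\sum_I\langle s_S-s_Z,s_Y\rangle_I.$$

*Proof.* For (a), the points of $P$ contribute nonnegative amounts to the integrals in Proposition 1. The second inequality follows from the definition of $B$. For (b), subtract the identity for $(Z,Y)$ from that for $(S,Y)$. The points of $P$ contribute equally to both. □

Let $\mathcal C(I)$ be the cone generated by the polynomials $(t-\alpha)^i(\beta-t)^j$ with $i+j\le D$. Since $(t-\alpha)+(\beta-t)$ is a positive constant, the generators with $i+j=D$ suffice. Membership therefore means that the $D+1$ Bernstein coefficients are nonnegative. The cone contains every linear function that is nonnegative on $I$, and $\mathcal C(I)\subseteq\mathcal C(K)$ for every subinterval $K$.

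A pair $(\phi,\Psi)$ is *certified* on $I$ if it is a polynomial of degree at most $D$ in the interior of $I$ and every component of $\phi$ and $\dot\Psi$ lies in $\mathcal C(I)$. Let $\mathcal F(P)$ be the set of feasible trajectories whose slack is certified on every cell of $P$. This is a polyhedron in the polynomial coefficients of the trajectory, and it grows when $P$ is refined.

A trajectory *has $N$ pieces* if it is a polynomial of degree at most $D$ in the interior of each cell of a partition with $N$ cells. Its breakpoints and coefficients may be irrational. Let $N(\varepsilon)$ be the least number of pieces of a feasible trajectory with gap at most $\varepsilon$. This definition does not require the slack to be certified.

**ASSUMPTION 2.** (a) *$\mathcal F(P^0)$ is nonempty.* (b) *Some feasible trajectory has gap at most $\varepsilon/100$.*

Part (b) holds for all $\varepsilon$ if there is no duality gap among trajectories of norm at most $R$.

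Part (a) is tested by one linear program and allows slacks that vanish identically. For example, take a fluid network in which $E$ and $-F$ are identity matrices, $h=0$, the Bernstein coefficients of $a,b$ are nonnegative, and $H'\eta_0>0$ for some $\eta_0\ge0$. For large $R$, part (a) holds with $U=0$, $y=a$, $\pi=\int_t^Tg$, $\xi=0$, and $\eta$ a large multiple of $\eta_0$.

The first step of the next proof is the classical one-circle theorem (see [8]).

**LEMMA 1.** *Let $Y$ be feasible with $N$ pieces, and put $M=(1+2nD)N$. In every partition, $s_Y$ is certified on all but at most $M$ cells. Moreover, $Y\in\mathcal F(P)$ for some $P$ with $|P|\le M$.*

*Proof.* Let $p\not\equiv0$ have degree at most $D$, be nonnegative on $I=[\alpha,\beta]$, and have no root in the open complex disc with diameter $I$. We claim that $p\in\mathcal C(I)$. A real root $z$ gives a factor $|t-z|$, which is linear and nonnegative on $I$. A conjugate pair of roots gives the factor

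$$|t-z|^2=\frac{|\alpha-z|^2(\beta-t)^2+2\operatorname{Re}\big[(\alpha-z)\overline{(\beta-z)}\big](t-\alpha)(\beta-t)+|\beta-z|^2(t-\alpha)^2}{(\beta-\alpha)^2}.$$

The middle coefficient is nonnegative because $z$ is outside the open disc. Multiplying the factors proves the claim.

Fewer than $N$ cells contain a breakpoint of $Y$ in their interior. Any other cell lies in one piece of $Y$. If $s_Y$ is not certified on it, its disc contains a root of a nonzero component of $\phi_Y$ or $\dot\Psi_Y$ on that piece. There are at most $2nDN$ such roots, and the discs of different cells are disjoint. This proves the first statement. For the second, cut each piece at the real parts of its roots. □

## 3. An interpolation operator

Let $q$ be the least power of two with $q\ge128D$. Let $\delta=2^{-J}$ be the largest power of two such that

$$\delta\le\frac1{8q},\qquad \Delta:=128nD^2B^2\delta\le\frac{\varepsilon}{300}.$$

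Divide each interval $[2^{-j},2^{-j+1}]$, $2\le j\le J$, into $q$ equal cells. Add the cell $[0,\delta]$ and reflect about $1/2$. This gives a grid $0=x_0<\dots<x_r=1$ with

$$r=2q(J-1)+2=O(D\ell).$$

For an interval $I$, let $I^+$ be the affine image of this grid in $I$. Let $P^+$ be the partition obtained by replacing every cell $I$ of $P$ by $I^+$.

Write $K_k=[x_{k-1},x_k]$, $w_k=x_k-x_{k-1}$, and $\rho(t)=\min(t,1-t)$. Call all cells except the first and last *inner*. An inner cell satisfies $w_k\le\rho(t)/q$ for all $t\in K_k$. The lengths of adjacent inner cells differ by a factor of at most two, and an inner cell has at most one longer inner neighbor. In particular,

$$|v-t|\le3\rho(t)/q\quad\text{if } t,v\text{ lie in the same or in adjacent inner cells.} \tag{4}$$

The midpoints of the cells divide $[0,1]$ into windows $\Omega_0,\dots,\Omega_r$, with $x_k\in\Omega_k$.

Let $\chi$ be the continuous function that is zero on $[0,4\delta]$, has slope $8/7$ on $[4\delta,32\delta]$, equals $t$ on $[32\delta,1/2]$, and satisfies $\chi(1-t)=1-\chi(t)$. Then $0\le t-\chi(t)\le4\delta$ for $t\le1/2$. This delay near the endpoints will preserve exact feasibility when a slack vanishes there.

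Let $\varphi$ be right-continuous and of bounded variation on $[0,1)$, and set $\varphi(1)=\varphi(1-)$. Define $\Pi\varphi$ to be continuous and linear on each $K_k$, with

$$\Pi\varphi(x_k)=\frac1{|\Omega_k|}\int_{\Omega_k}\varphi(\chi(t))\,dt.$$

If $\tau_k(\omega)$, $0\le\omega\le1$, is the increasing affine parametrization of $\Omega_k$, then

$$\Pi\varphi(x_k)-\Pi\varphi(x_{k-1})=\int_0^1\big[\varphi(\chi(\tau_k(\omega)))-\varphi(\chi(\tau_{k-1}(\omega)))\big]\,d\omega. \tag{5}$$

Thus $\Pi$ is linear and preserves nonnegativity, monotonicity, and the one-sided limits at both endpoints. We apply it componentwise and write $\Pi_I$ for its affine transfer to $I$. It commutes with constant matrices.

Call $K_k$ *frozen* if it lies in $[0,2\delta]\cup[1-2\delta,1]$. For a frozen cell, $\chi$ is identically $0$ or identically $1$ on $\Omega_{k-1}\cup\Omega_k$. Every other cell is inner and has two inner neighbors.

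**LEMMA 2.** (a) *If $s\succeq0$ on $I$, then $\Pi_Is$ is certified on every cell of $I^+$.*

(b) *If $s$ is certified on $I$, then $s-\frac23\Pi_Is$ is certified on every cell of $I^+$.*

*Proof.* Part (a) holds because nonnegative linear functions belong to the cones.

For (b), take $I=[0,1]$ and fix $k$. We first show that

$$\chi(t)\le e^{3/q}x_{k-1},\qquad 1-\chi(t)\le e^{3/q}(1-x_k)\qquad\text{for }t\in\Omega_{k-1}\cup\Omega_k. \tag{6}$$

For a frozen cell this follows from $e^{3/q}(1-2\delta)\ge1$. Otherwise $t\le x_k+w_k\le(1+2/q)x_{k-1}$, and $\chi(t)\le(1+8\delta)t\le(1+1/q)t$. This gives the first inequality, and the second is symmetric.

Let $p=\sum_ip_it^i(1-t)^{D-i}$ with $p_i\ge0$, and put

$$\underline p=\sum_ip_ix_{k-1}^i(1-x_k)^{D-i}.$$

Substituting $t=x_{k-1}+(t-x_{k-1})$ and $1-t=(1-x_k)+(x_k-t)$ shows that $p-\underline p\in\mathcal C(K_k)$. By (6),

$$p(\chi(t))\le e^{3D/q}\underline p\le\tfrac{41}{40}\underline p\qquad\text{on }\Omega_{k-1}\cup\Omega_k.$$

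Suppose first that $p=\phi_j$. Then $\Pi p\le\frac{41}{40}\underline p$ on $K_k$, so $\underline p-\frac23\Pi p$ is linear and nonnegative there. Adding $p-\underline p$ gives $p-\frac23\Pi p\in\mathcal C(K_k)$.

Suppose next that $p=\dot\Psi_j$. On a frozen cell the slope of $\Pi\Psi_j$ is zero. On any other cell,

$$\int_0^1(\tau_k-\tau_{k-1})\,d\omega=\frac{w_{k-1}+2w_k+w_{k+1}}4\le\frac54w_k.$$

By (5), the slope is then at most $\frac54\cdot\frac87\cdot\frac{41}{40}\,\underline p\le\frac32\underline p$. Hence the derivative of $\Psi_j-\frac23\Pi\Psi_j$ lies in $\mathcal C(K_k)$. □

The second property of $\Pi$ is that it changes the cost by only a small fraction of the local complementarity error, up to a term proportional to $\delta$.

**LEMMA 3.** *Let $s\succeq0$ on $I$, let $\tilde s$ be certified on $I$, and suppose that the components of $\phi$ and $\tilde\phi$ are at most $B$. Then*

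$$\big|\langle\Pi_Is-s,\tilde s\rangle_I\big|\le\tfrac1{40}\langle s,\tilde s\rangle_I+128D^2B\delta\,\big(\mu_I(s)+\mu_I(\tilde s)\big).$$

*Proof.* The statement is invariant under affine changes of time, so take $I=[0,1]$. For $p\in\mathcal C(I)$,

$$|v-t|\le3\rho(t)/q\quad\Longrightarrow\quad|p(v)-p(t)|\le p(t)/40. \tag{7}$$

Indeed, each term $t^i(1-t)^{D-i}$ changes by a factor between $(1-3/q)^D$ and $(1+3/q)^D$. We also use Markov's inequality [6]: a polynomial of degree at most $D$ satisfies $\|\dot p\|_\infty\le2D^2\|p\|_\infty$ on $[0,1]$.

Fix a component $j$, and first let $p$ be the derivative of $\tilde\Psi_j$. The hat function at $x_k$ has integral $|\Omega_k|$. Therefore

$$\int_0^1p\,\Pi\phi_j\,dt=\int_0^1\hat p(t)\,\phi_j(\chi(t))\,dt,$$

where $\hat p$ on $\Omega_k$ is the average of $p$ weighted by that hat function. If $\rho(t)\ge32\delta$, then $\chi(t)=t$, and $|\hat p(t)-p(t)|\le p(t)/40$ by (4) and (7). The remaining set has measure $64\delta$. On it, both $\hat p\cdot(\phi_j\circ\chi)$ and $p\phi_j$ lie between $0$ and $B\|p\|_\infty$. Markov's inequality, applied to $\tilde\Psi_j-\tilde\Psi_j(0)$, now gives

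$$\Big|\int(\Pi\phi_j-\phi_j)\,d\tilde\Psi_j\Big|\le\tfrac1{40}\int\phi_j\,d\tilde\Psi_j+128D^2B\delta\,\big(\tilde\Psi_j(1-)-\tilde\Psi_j(0)\big). \tag{8}$$

Now let $p=\tilde\phi_j$, and let $\bar p_k$ be its mean on $K_k$. For each $\omega$, the intervals $(\chi(\tau_{k-1}),\chi(\tau_k)]$ partition $(0,1]$. Let $k(t,\omega)$ index the one containing $t$. By (5),

$$\int p\,d(\Pi\Psi_j)=\int_0^1\!\int_{(0,1)}\bar p_{k(t,\omega)}\,d\Psi_j(t)\,d\omega.$$

For $k=k(t,\omega)$, the cell $K_k$ is not frozen, and $t=\chi(v)$ for some $v\in\Omega_{k-1}\cup\Omega_k$. By (4), all of $K_k$ is within $3\rho(v)/q$ of $v$. There are two cases.

- If $\rho(t)\ge32\delta$, then $v=t$, and (7) gives $|\bar p_k-p(t)|\le p(t)/40$.
- Otherwise $\rho(v)<32\delta$, so all of $K_k$ is within $4\delta+96\delta/q\le5\delta$ of $t$. Markov's inequality gives $|\bar p_k-p(t)|\le10D^2B\delta$.

Thus

$$\Big|\int\tilde\phi_j\,d(\Pi\Psi_j-\Psi_j)\Big|\le\tfrac1{40}\int\tilde\phi_j\,d\Psi_j+10D^2B\delta\,\big(\Psi_j(1-)-\Psi_j(0)\big). \tag{9}$$

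The integrals in (8) and (9) are over $(0,1)$. Summing both inequalities over $j$ proves the lemma. □

## 4. Discarding unneeded intervals

Let $W$ be feasible and let $I$ be a cell of a partition. A *template* for $W$ on $I$ is a polynomial $Q$ of degree at most $D$ such that, on $I$,

$$A_0Q=f_0,\qquad s_Q:=f+AQ\ \text{ is certified},\qquad s_W-\tfrac13s_Q\succeq0.$$

A template need not agree with $W$ at the endpoints. It lets us reduce $W$ to $r$ pieces on $I$, however many it had before.

**Procedure SIMPLIFY.** *Given a template $Q$, replace $W$ on $I$ by $Q+\Pi_I(W-Q)$.*

**LEMMA 4.** *SIMPLIFY preserves feasibility, and the new slack is certified on every cell of $I^+$. Let $d_I$ be the resulting change in the gap. If $Y$ is feasible and $s_Y$ is certified on $I$, then*

$$d_I\le\tfrac1{10}\langle s_W,s_Y\rangle_I+128D^2B\delta\,\big(4\mu_I(s_W)+2\mu_I(s_Y)\big).$$

*Proof.* The replacement is continuous and piecewise polynomial inside $I$, and it has the same endpoint limits as $W$. It satisfies (1) because $A_0(W-Q)=0$. By (2), its slack is

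$$s_Q+\Pi_I(s_W-s_Q)=\big(s_Q-\tfrac23\Pi_Is_Q\big)+\Pi_I\big(s_W-\tfrac13s_Q\big).$$

Both terms are certified on the cells of $I^+$ by Lemma 2. The jumps at the endpoints of $I$ are unchanged, so feasibility follows.

Corollary 1(b) gives

$$d_I=\langle\Pi_Is_W-s_W,s_Y\rangle_I-\langle\Pi_Is_Q-s_Q,s_Y\rangle_I.$$

Since $s_Q$ is certified, $Q$ has norm at most $R$ on $I$, and Lemma 3 applies to both terms. The last template condition gives $\langle s_Q,s_Y\rangle_I\le3\langle s_W,s_Y\rangle_I$ and $\mu_I(s_Q)\le3\mu_I(s_W)$. The bound follows. □

Because $\Gamma$ is affine, the changes $d_I$ add when SIMPLIFY is applied on several cells.

## 5. Reducing the gap

The same operator moves a trajectory toward any better one without introducing the breakpoints of the latter.

**LEMMA 5.** *Let $Z\in\mathcal F(P)$, let $Y$ be feasible, and let $\mathcal I$ be a set of cells of $P$. Define*

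$$S=\begin{cases}Z+\frac23\Pi_I(Y-Z)&\text{on }I\in\mathcal I,\\[2pt] \frac13Z+\frac23Y&\text{on the other cells.}\end{cases}$$

*Then $S$ is feasible, its slack is certified on every cell of $I^+$ for $I\in\mathcal I$, and*

$$\Gamma(S)\le\tfrac25\Gamma(Z)+\tfrac7{10}\Gamma(Y)+\tfrac1{100}\varepsilon. \tag{10}$$

*In particular, $S\in\mathcal F(P^+)$ if $\mathcal I$ contains all cells.*

*Proof.* At the points of $P$, the trajectory $S$ has the same one-sided limits as the feasible trajectory $\bar Z=\frac13Z+\frac23Y$. On $I\in\mathcal I$, it satisfies (1) and has slack

$$\big(s_Z-\tfrac23\Pi_Is_Z\big)+\tfrac23\Pi_Is_Y.$$

Lemma 2 gives the claims about certification and feasibility. By Corollary 1(b),

$$\Gamma(S)-\Gamma(\bar Z)=\tfrac23\sum_{I\in\mathcal I}\Big(\langle\Pi_Is_Y-s_Y,s_Z\rangle_I-\langle\Pi_Is_Z-s_Z,s_Z\rangle_I\Big).$$

Lemma 3 and Corollary 1(a) bound the right side by

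$$\tfrac23\Big[\tfrac1{40}\big(3\Gamma(Z)+\Gamma(Y)\big)+4\Delta\Big].$$

Hence $\Gamma(S)\le\frac{23}{60}\Gamma(Z)+\frac{41}{60}\Gamma(Y)+\frac83\Delta$, which implies (10). □

## 6. A new algorithm for (SCSCLP)

Using Lemma 5 alone would multiply the number of cells by $r$ in every iteration. To prevent this, we look for an improved trajectory that has templates on almost all cells.

For a partition $P$ and a number $\gamma>0$, consider the following problem. Its variables are a trajectory $W$ and, for each cell $I$ of $P$, a number $\lambda_I$ and a polynomial $\hat Q_I$ of degree at most $D$.

$$
\begin{aligned}
LP(P,\gamma)\quad\text{maximize}\quad&\sum_I\lambda_I\\
\text{s.t.}\quad&W\in\mathcal F(P^{++}),\qquad\Gamma(W)\le\gamma/2,\\
&0\le\lambda_I\le\tfrac23,\qquad A_0\hat Q_I=\lambda_If_0\ \text{ on }I,\\
&\hat s_I:=\lambda_If+A\hat Q_I\ \text{ is certified on }I,\\
&s_W-\hat s_I\ \text{ is certified on each cell of }P^{++}\text{ in }I.
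\end{aligned}
$$

This is a finite linear program.

If $\lambda_I\ge1/3$, then $Q_I=\hat Q_I/\lambda_I$ is a template for $W$ on $I$. Indeed, $s_W-\hat s_I\succeq0$ on $I$, because the jumps of $\Psi_W$ are nonnegative and $\hat s_I$ is continuous. Consequently,

$$s_W-\tfrac13s_{Q_I}=(s_W-\hat s_I)+(\lambda_I-\tfrac13)s_{Q_I}\succeq0.$$

**Algorithm $\mathcal B$** (problem data, $R$, $\varepsilon$).

Set $k=0$, $P_0=P^0$, and $\gamma_0=nB^2$.

**while** $\gamma_k>\varepsilon$ **do**

1. Solve $LP(P_k,\gamma_k)$.
2. Mark every cell $I$ of $P_k$ with $\lambda_I<1/3$. For each other cell, compute the change $d_I$ that SIMPLIFY would cause with the template $Q_I$.
3. Mark as few further cells as possible so that the sum of $d_I$ over the unmarked cells is at most $\gamma_k/10$.
4. Apply SIMPLIFY to $W$ on all unmarked cells, and call the result $Z^{k+1}$.
5. Obtain $P_{k+1}$ by replacing each marked cell $I$ by $I^+$. Set $\gamma_{k+1}=\frac35\gamma_k$ and increase $k$ by one.

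**end while**

Return $Z^k$.

*Remarks.*

1. Step 3 is done by marking cells in decreasing order of $d_I$.
2. The next linear program depends only on $P_{k+1}$ and $\gamma_{k+1}$. The encoding lengths of intermediate solutions therefore do not accumulate.

## 7. Complexity of the new algorithm

We first prove that the gap decreases geometrically. We then bound the number of marked cells by comparison with a trajectory that the algorithm never sees.

**PROPOSITION 2.** *Suppose that $\mathcal F(P^0)\ne\emptyset$ and that a feasible $Y$ has $\Gamma(Y)\le\varepsilon/10$. Then every linear program in Algorithm $\mathcal B$ has an optimal solution, and*

$$Z^k\in\mathcal F(P_k^+),\qquad\Gamma(Z^k)\le\gamma_k. \tag{11}$$

*The algorithm stops after $\lceil\log_{5/3}(nB^2/\varepsilon)\rceil=O(\ell)$ iterations.*

*Proof.* By Proposition 1, any $Z^0\in\mathcal F(P^0)$ satisfies (11) for $k=0$.

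Suppose that (11) holds and $\gamma_k>\varepsilon$. Apply Lemma 5 to $Z^k$ and $Y$ on all cells of $P_k^+$. This gives $S\in\mathcal F(P_k^{++})$ with

$$\Gamma(S)\le0.4\gamma_k+0.08\varepsilon\le\gamma_k/2. \tag{12}$$

Thus $W=S$, $\lambda=0$, $\hat Q=0$ is feasible for $LP(P_k,\gamma_k)$. The objective is bounded, so an optimal solution exists.

The partition $P_{k+1}^+$ agrees with $P_k^{++}$ on marked cells and with $P_k^+$ on unmarked cells. Lemma 4 therefore gives $Z^{k+1}\in\mathcal F(P_{k+1}^+)$. Step 3 gives $\Gamma(Z^{k+1})\le\gamma_k/2+\gamma_k/10=\gamma_{k+1}$. □

**PROPOSITION 3.** *Suppose in addition that $Y$ has $N$ pieces. Then each iteration marks at most $3(1+2nD)N$ cells, the output has $O(nD^3\ell^3N)$ pieces, and the running time is polynomial in $L$, $\ell$, and $N$.*

*Proof.* Fix an iteration $k$. Call a cell of $P_k$ *good* if $s_Y$ is certified on it, and *bad* otherwise. By Lemma 1, at most $M=(1+2nD)N$ cells are bad.

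*Cells marked in Step 2.* Apply Lemma 5 to $Z^k\in\mathcal F(P_k^+)$ and $Y$, taking for $\mathcal I$ the cells of $P_k^+$ that lie in bad cells. The resulting $S$ satisfies (12). On a good cell,

$$s_S=\tfrac13s_{Z^k}+\tfrac23s_Y,$$

and both terms are certified on the cells of $P_k^{++}$. Hence $S\in\mathcal F(P_k^{++})$.

We obtain a feasible point of $LP(P_k,\gamma_k)$ by taking $W=S$ and

$$(\lambda_I,\hat Q_I)=\begin{cases}(\tfrac23,\ \tfrac23Y|_I)&\text{if }I\text{ is good},\\ (0,0)&\text{if }I\text{ is bad}.\end{cases}$$

Every optimal solution therefore satisfies $\sum_I(\frac23-\lambda_I)\le\frac23M$. All terms are nonnegative, and a cell marked in Step 2 contributes more than $1/3$. So Step 2 marks at most $2M$ cells.

*Cells marked in Step 3.* Now let $W$ be the trajectory found in Step 1. Sum the bound of Lemma 4 over the good cells with $\lambda_I\ge1/3$. Corollary 1(a) gives

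$$\sum d_I\le\tfrac1{10}\big(\Gamma(W)+\Gamma(Y)\big)+6\Delta\le0.05\gamma_k+0.03\varepsilon\le\gamma_k/10.$$

Marking all remaining bad cells would thus meet the requirement of Step 3. That step therefore marks at most $M$ cells.

*Size and running time.* We have $|P^0|\le N$, $k=O(\ell)$, and $r=O(D\ell)$. Hence

$$|P_k|\le|P^0|+3Mrk=O(nD^2\ell^2N).$$

The output has at most $r|P_k|$ pieces, and each linear program involves $r^2|P_k|$ cells.

Every point of $P_k^{++}$ has the form $\alpha+(\beta-\alpha)m/(q2^J)^{k+2}$, where $[\alpha,\beta]$ is a cell of $P^0$ and $m$ is an integer. The linear programs thus have encoding length polynomial in $L,\ell,N$, and they can be solved in polynomial time [15]. The other steps need only sorting, rational arithmetic, and integration of rational piecewise polynomials. □

Proposition 3 compares the algorithm with $N(\varepsilon/10)$. The next lemma removes the factor ten.

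**LEMMA 6.** *Under Assumption 2(b), $N(\varepsilon/10)\le(1+2nD)r^3N(\varepsilon)$.*

*Proof.* We may assume that $N(\varepsilon)$ is finite. By Lemma 1, some $\mathcal F(P)$ with $|P|\le(1+2nD)N(\varepsilon)$ contains a trajectory with gap at most $\varepsilon$. Apply Lemma 5 three times on all cells, using a feasible $Y$ with gap at most $\varepsilon/100$. Each application multiplies the number of cells by $r$ and turns a gap bound $x$ into $0.4x+0.017\varepsilon$. The final gap is less than $0.091\varepsilon$. □

We can now state the main result.

**THEOREM 1.** *Under Assumptions 1 and 2, the number $N(\varepsilon)$ is finite, and Algorithm $\mathcal B$ has the following properties.*

(a) *It solves $O(\ell)$ linear programs. It returns rational piecewise polynomial solutions that are exactly feasible for $(SCSCLP)$ and $(SCSCLP^*)$ and whose objective values differ by at most $\varepsilon$.*

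(b) *These solutions have $O\big(nD^3\ell^3N(\varepsilon/10)\big)$ pieces.*

(c) *The number of bit operations is bounded by a fixed polynomial in $L$, $\log R$, $\log(1/\varepsilon)$, and $N(\varepsilon)$.*

*Proof.* Proposition 2 gives (a) and shows that $N(\varepsilon)$ is finite. By Lemma 6, so is $N(\varepsilon/10)$. Proposition 3 with $N=N(\varepsilon/10)$ gives (b), and together with Lemma 6 it gives (c). □

As usual, we take the encoding length of $\varepsilon$ to be $O(1+\log(1/\varepsilon))$. The same convention applies to the tolerance $\zeta$ below.

## 8. Further consequences

### 8.1. Problems without a starting solution

If a small infeasibility is acceptable, Assumption 2(a) can be dropped.

**THEOREM 2.** *Let Assumption 1 hold, suppose that some feasible trajectory $Y$ with $N$ pieces has gap at most $\varepsilon/40$, and let $\zeta\in(0,1]$ be rational. In time polynomial in $L$, $\log R$, $\log(1/\varepsilon)$, $\log(1/\zeta)$, and $N$, one can compute a piecewise polynomial $(u,y)$ such that:*

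- *the state equation holds exactly, and $Fy\le h+\zeta\mathbf 1$;*
- *each scalar inequality in $u\ge0$ and $Hu\le b$ is violated by at most $\zeta$ in the $L^1$ norm;*
- *the cost is within $\varepsilon$ of the optimal value of $(SCSCLP)$.*

*Proof.* We run the algorithm on two auxiliary problems. The proofs of Propositions 2 and 3 use only the following features of the problem: the form (2), the preservation of admissibility under replacements with unchanged endpoint limits, an affine objective with the cost estimates of Lemmas 4 and 5, and a starting trajectory with objective at most $\gamma_0$. We check these in each phase.

*Phase 1.* Since $Y$ is admissible, $a(0)=Ey_0$ for some rational $y_0$, and the right sides of (1) lie in the ranges of $[G\ E]$ and $[E'\ F']$. Using pseudoinverses, define

$$(U,y)=(0,y_0)+[G\ E]^\dagger\big(a(t)-a(0)\big),\qquad(\pi,\xi)=[E'\ F']^\dagger\int_t^Tg,\qquad\eta=0.$$

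This is a continuous admissible trajectory $Z^0$ with $\xi(T-)=0$. Increase $R$, if necessary, until $R\mathbf 1\pm Z^0$ have nonnegative Bernstein coefficients on each cell of $P^0$. This adds at most $\operatorname{poly}(L)$ to $\log R$. Update $B$, and decrease $\zeta$ so that $3nB\zeta\le\varepsilon/40$.

Let $\iota$ be the vector with ones in the first three blocks of the slack and zeros elsewhere. Adjoin to $Z$ a scalar Lipschitz function $\Theta$, and minimize $\Theta(T)$ with the slack

$$\big((\phi_Z+\Theta\iota,\ \Theta),\ (\Psi_Z+\Theta\iota,\ \Theta)\big).$$

This problem has the form (2). Replacements that keep endpoint limits do not change its objective, so the cost estimates of Lemmas 4 and 5 hold with zero interpolation error. In particular, every $d_I$ is zero, and we may take $\delta=1/(8q)$.

The trajectory $(Z^0,\theta(1+t))$ has a certified slack on $P^0$ for a large integer $\theta$ of polynomial encoding length. We take $\gamma_0=\theta(1+T)$. The comparison trajectory $(Y,0)$ has $N$ pieces and objective zero. Running the algorithm with accuracy $\zeta$ therefore gives, in polynomial time, a trajectory $(Z^1,\Theta)$ whose slack is certified on a partition $P^1$, with $\Theta$ nondecreasing and $0\le\Theta\le\zeta$.

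*Phase 2.* Fix this $\Theta$. Replace $P^0$ by $P^1$, the slack by $(\phi_Z+\Theta\iota,\Psi_Z+\Theta\iota)$, and the gap by

$$\tilde\Gamma(Z)=\int(\phi_Z+\Theta\iota)'\,d(\Psi_Z+\Theta\iota)=\Gamma(Z)+\int\Theta\,\iota'\,d(\Psi_Z+\Theta\iota)+\int\phi_Z'\iota\,d\Theta.$$

This function is affine in $Z$. Proposition 1 implies $\int(\phi_Z-\phi_S)'\,d(\Psi_Z-\Psi_S)=0$ for all admissible $Z,S$, and the shift does not affect this relation. Expanding it shows that the identity of Proposition 1 holds for the shifted slack and $\tilde\Gamma$. Hence Corollary 1 and Lemmas 4 and 5 hold as well, with $B+1$ in place of $B$.

On feasible trajectories of the shifted problem,

$$|\tilde\Gamma-\Gamma|\le n\zeta(B+\zeta)+nB\zeta\le\varepsilon/40.$$

The trajectory $Z^1$ is a starting solution. The trajectory $Y$ is still feasible, has at most $N+|P^1|$ pieces, and satisfies $\tilde\Gamma(Y)\le\varepsilon/20$. Running the algorithm with accuracy $\varepsilon/2$ gives, in polynomial time, a trajectory $Z$ with $\Gamma(Z)\le\varepsilon/2+\varepsilon/40$. Its feasibility for the shifted problem gives the first two claims.

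Finally, (3) and the same identity with $Z,Y$ exchanged give

$$V(Z)\ge V^*(Y)-nB\zeta,\qquad V^*(Z)\le V(Y)+nB\zeta.$$

By weak duality, the optimal value lies in $[V^*(Y),V(Y)]$, an interval of length at most $\varepsilon/40$. Since $V(Z)=V^*(Z)+\Gamma(Z)$, the last claim follows. □

### 8.2. Exact termination for linear data

For $D\ge2$, an exact rational solution need not exist. The minimum of $\int_0^2(t^2-2)u\,dt$ over $0\le u\le1$ is $-4\sqrt2/3$.

For $D=1$, we recover finite exact termination whenever a piecewise linear pair with zero gap exists. By [9, Theorem 7], this is the case whenever $(SCSCLP)$ attains its optimum. Unlike [9], we make no claim of exact termination when the optimum is not attained.

**COROLLARY 2.** *Let Assumption 1 hold with $D=1$. Suppose that, with no bound on the norm, there is a feasible piecewise linear trajectory with zero gap, and let $N_0$ be the least number of pieces of such a trajectory. Then a trajectory with zero gap can be computed in time polynomial in $L$ and $N_0$.*

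*Proof.* Here $f_0$ and $f$ are linear on each cell of $P^0$. Replacing a trajectory by its chord on a subinterval of such a cell therefore preserves feasibility. In particular, $\mathcal F(P^0)$ is nonempty whenever a feasible trajectory exists.

By integration by parts, a modification that keeps the limits at the points of $P^0$ changes the gap by the integral of the change in

$$z_Z=-\dot c'U+g'y-\dot a'\pi+b'\eta-\dot h'\xi.$$

*An optimal trajectory with short encoding.* Take a trajectory with zero gap and $N_0$ pieces. Regard its one-sided limits and its breakpoints outside $P^0$ as variables, keeping the order of all breakpoints. With the norm bounds omitted, feasibility is a rational linear system, in which the order constraints are strict.

The gap $\int\phi'\,d\Psi$ is a sum of products of two nonnegative affine functions of these variables. In each product, require a factor that vanishes at the given trajectory to be zero. The resulting linear system is consistent, so it has a solution of polynomial encoding length [15].

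We obtain a trajectory $Y$ with zero gap and $N_0$ pieces, and an integer $\Lambda$ given by a fixed polynomial in $L,N_0$, such that:

- the norm of $Y$ and the denominators of its breakpoints are at most $2^\Lambda$;
- the lengths of its pieces and the nonzero differences of slopes of $z_Y$ are at least $2^{-\Lambda}$ in absolute value.

*Every accurate solution has a breakpoint near each breakpoint of $Y$.* Let $t^*\notin P^0$ be a breakpoint of $Y$. The function $z_Y$ is not affine across $t^*$, since otherwise a chord would save a piece at no cost. It has no jump or concave kink there, since otherwise a suitable short chord would make the gap negative. (This convexity is known; see [9, 17].) Its slopes on the two sides therefore satisfy $\sigma_+-\sigma_-\ge2^{-\Lambda}$.

Put $\omega=2^{-2\Lambda-2}$. Suppose that a feasible $Z$ is linear on $[t^*-\omega,t^*+\omega]$, and let $\sigma$ be the slope of $z_Z$ there.

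If $\sigma\le(\sigma_-+\sigma_+)/2$, modify $(Z+Y)/2$ on $[t^*,t^*+\omega]$ by using the velocity $\dot Z$ on the first half and $\dot Y$ on the second. At the corner, the value of $\phi$ is $\frac12(\phi_Z(t^*+\omega)+\phi_Y(t^*))\ge0$. The derivative of $\Psi$ is first $\dot\Psi_Z$ and then $\dot\Psi_Y$. The new trajectory is thus feasible, and its gap is

$$\tfrac12\Gamma(Z)-\tfrac18\omega^2(\sigma_+-\sigma)\ge0.$$

If $\sigma>(\sigma_-+\sigma_+)/2$, argue symmetrically on $[t^*-\omega,t^*]$, using $\dot Y$ first. In both cases,

$$\Gamma(Z)\ge\tfrac18\omega^2(\sigma_+-\sigma_-)\ge2^{-5\Lambda-7}.$$

*Rounding.* Run Algorithm $\mathcal B$ with $R=2^\Lambda$ and $\varepsilon=2^{-5\Lambda-8}$. By Proposition 3, this takes polynomial time. By the preceding bound, the output partition has a point within $\omega$ of every breakpoint of $Y$.

Each point of that partition is within $\omega$ of at most one fraction with denominator at most $2^\Lambda$. This fraction can be found in polynomial time by continued fractions [15]. Add all such fractions in $[0,T]$ to obtain a partition $P$. Then $Y\in\mathcal F(P)$, so minimizing $\Gamma$ over $\mathcal F(P)$ gives zero gap.

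Since $N_0$ is unknown, try the upper bounds $1,2,4,\dots$ in turn. Abandon a trial if it fails or exceeds its polynomial time bound, and stop when the gap is zero. □
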